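\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\reg}{Reg}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[Local regret via the exit test]{Local Regret in Stochastic Non-Convex Learning:\\ a Short Proof via the Exit Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hallak, Mertikopoulos and Cevher stated a bound on the expected local regret of a time-smoothed stochastic prox-grad method. We show that the statement is false as printed, and we give a short proof of the same inequality, with a smaller noise constant, under corrected hypotheses. The proof compares the true gradient directly with the estimate that ended the previous inner loop. For bounded noise it takes three displayed lines and applies to every run of the original method. If only the variance is bounded, the inequality fails for that method, even with Gaussian noise; one second-moment estimate restores it when the $k$-th inner iteration averages $k^2$ samples. In both cases we correct the definition of the variation and add a condition on the starting point. Examples show that none of these corrections can be omitted.
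\end{abstract}

\maketitle

\section{Introduction}

In online convex optimization, gradient methods can compete with the best fixed action in hindsight. Without convexity this benchmark is computationally out of reach. A natural substitute asks that each action be nearly stationary for the average of the last $w$ losses. The sum of the squared stationarity residuals over $T$ rounds is the \emph{local regret} $\reg_w(T)$.

The main theorem of \citet[Theorem~4.2]{HMC}, henceforth HMC, treats composite losses observed through noisy gradients.\footnote{All theorem numbers and comments refer to the arXiv version of October 2020.} For a prox-grad method with tolerance $\delta/w$ and an oracle of variance at most $\sigma^2/w^2$, it asserts that
\begin{equation}\label{eq:star}\tag{$\star$}
\E\reg_w(T)\le \frac{2T}{w^2}\,(\delta^2+7\sigma^2)+\frac{6}{w^2}\,V,
\end{equation}
where $V$ measures the variation of the losses.

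Our aim is a simpler proof of \eqref{eq:star}. The literal statement cannot be proved, because it is false for three independent reasons. The supremum defining $V$ is on the wrong side of a sum. A sample selected by a stopping rule need not obey the oracle's variance bound. Finally, nothing controls the first round. We correct these points and prove \eqref{eq:star} with no loss in any constant.

\para{Related work}
Local regret, the time-smoothed method and an $\Omega(T/w^2)$ lower bound are due to \citet{HSZ}. Their upper bound for exact gradients combines the stopping rule with the Lipschitz dependence of the residual on the gradient, and HMC use the same idea for composite losses. Our main argument is this exact-gradient argument with one additional term.

Later work limits the oracle calls per round \citep{GZL}, treats difference-of-convex compositions \citep{JPX}, or removes the window from the regret \citep{H26}. The last paper places the supremum inside the sum in its variation budget, as in the gradual variation of \citet{Chiang}. We know of no other proof of \eqref{eq:star}, and of no earlier correction to it.

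The bias caused by stopping on a noisy test is classical in sequential analysis; see \citet{J26} for a recent discussion for gradient methods. Increasing the sample size to keep such a test reliable is also an established idea \citep{Morton,BM}, and we borrow it here.

\para{Our contributions}
With the variation and the starting point corrected as in Section~\ref{sec:setup}, we obtain the following.
\begin{itemize}
\item For the \emph{original method} with bounded noise, \eqref{eq:star} holds on every run, with $\frac32\sigma^2$ in place of $7\sigma^2$ (Theorem~\ref{thm:path}). The proof uses nonexpansiveness of the prox operator once and Cauchy--Schwarz once. It involves no probability.
\item Under the \emph{original variance hypothesis}, \eqref{eq:star} holds with $5\sigma^2$ in place of $7\sigma^2$ if the $k$-th inner iteration averages $k^2$ samples (Theorem~\ref{thm:var}).
\item The original method, the variance hypothesis and \eqref{eq:star} cannot all be kept (Example~\ref{ex:gauss}). Keeping the first two, we prove the rate $O(T/w)$, which improves to $O(T/w^2)$ under a fourth-moment bound (Corollary~\ref{cor:rates}). These complements are not used in the two theorems above.
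\end{itemize}

\section{Problem setup}\label{sec:setup}

\subsection{The problem and standing assumptions}
In round $t\in\{1,\dots,T\}$ the learner plays $x_t\in\R^n$ and then faces the loss $f_t+g$. The function $g\colon\R^n\to[0,\infty]$ is proper, convex and lower semicontinuous. On $\dom g$, each $f_t$ has an $L$-Lipschitz gradient and satisfies $|f_t|\le M$. The choice of $f_t$ may depend on the past, including $x_t$. We set $f_t=0$ for $t\le0$, and fix a window $w\in\{1,\dots,T\}$, a step size $\eta\in(0,1/L)$ and a tolerance $\delta>0$.

\subsection{Local regret and variation}
Define
\[
S_t=\frac1w\sum_{i=t-w+1}^{t}f_i,\qquad
\cP(x;d)=\frac{x-\prox_{\eta g}(x-\eta d)}{\eta},\qquad
\reg_w(T)=\sum_{t=1}^T\|\cP(x_t;\nabla S_t(x_t))\|^2 ,
\]
where $\prox_{\eta g}(x)$ minimizes $\eta g(z)+\frac12\|z-x\|^2$ over $z$. The map $\prox_{\eta g}$ is $1$-Lipschitz \citep[Theorem~6.42]{Beck}, so
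\begin{equation}\label{eq:lip}
\|\cP(x;d)\|\le\|\cP(x;d')\|+\|d-d'\|.
\end{equation}
Theorems~\ref{thm:path} and~\ref{thm:var} need no other fact from optimization.

\begin{defin}[Variation along the run]
Let $v_t(x)=\|\nabla f_t(x)-\nabla f_{t-w}(x)\|$ and
\[
V_w=\sum_{t=1}^T v_t(x_t)^2\ \le\ \sum_{t=1}^T\ \sup_{x\in\dom g}v_t(x)^2 .
\]
\end{defin}

HMC state \eqref{eq:star} with $V=\sup_{x\in\dom g}\sum_t v_t(x)^2$, but the quantity that arises in their proof is $V_w$. With their definition, no policy satisfies \eqref{eq:star} in general (Example~\ref{ex:var}). For bounded gradients all three quantities are $O(T)$, so this correction does not affect the rate $O(T/w^2)$.

We also assume that $x_1\in\dom g$ and
\begin{equation}\label{eq:init}
\|\cP(x_1;0)\|\le\delta/w .
\end{equation}
This holds at any minimizer of $g$, and hence at any feasible point when $g$ is an indicator function. For other $x_1\in\dom g$, the proofs of Theorems~\ref{thm:path} and~\ref{thm:var} give the same bounds on the regret plus $2\|\cP(x_1;0)\|^2$. Some such term is unavoidable (Example~\ref{ex:init}).

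\section{The time-smoothed prox-grad method with inexact gradients}\label{sec:path}

The method keeps a point $y$ and, for each index $i$ in the current window, a sample $d_i$ of $\nabla f_i(y)$. We write $G$ for the mean of the $w$ stored samples. Let $b_1=1,b_2,b_3,\dots$ be fixed positive integers.

\begin{algo}\label{alg}
Start with $y=x_1$ and $d_i=0$ for $-w<i\le0$. For $t=1,\dots,T$:
\begin{enumerate}
\item The function $f_t$ is chosen.
\item Obtain $d_t$ from one oracle call for $\nabla f_t(y)$, discard $d_{t-w}$, and set $k=1$.
\item While $\|\cP(y;G)\|>\delta/w$:
\begin{enumerate}
\item set $y\leftarrow\prox_{\eta g}(y-\eta G)$ and $k\leftarrow k+1$;
\item for $t-w<i\le t$, replace $d_i$ by the mean of $b_k$ new oracle answers for $\nabla f_i(y)$.
\end{enumerate}
\item Record $x_{t+1}=y$, $G_t=G$ and $\tau_t=k$.
\end{enumerate}
\end{algo}

For $b_k\equiv1$ this is Algorithm~2 of HMC, which we call the \emph{original method}. Its recursive update subtracts a sample of $\nabla f_{t-w}(x_t)$ without making a new call; that sample is the stored $d_{t-w}$. With exact gradients the method is their Algorithm~1.

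If the loop of round $t$ never ends, we put $\tau_t=\infty$ and count as zero all terms that the run never produces. The regret bounds then require no termination hypothesis. Termination itself is treated in Theorem~\ref{thm:query}.

Put $G_0=0$, and define the \emph{exit error} $e_t=G_t-\nabla S_t(x_{t+1})$, so that $e_0=0$.

\begin{theorem}[Local regret on every run]\label{thm:path}
Whatever the oracle returns, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:path}
w^2\reg_w(T)\le 2T\delta^2+3w^2\sum_{t=1}^{T-1}\|e_t\|^2+6V_w .
\end{equation}
In particular, if every answer is within $\sigma/w$ of the true gradient, then
\begin{equation}\label{eq:bounded}
\reg_w(T)\le\frac{2T}{w^2}\Bigl(\delta^2+\frac32\sigma^2\Bigr)+\frac6{w^2}V_w .
\end{equation}
\end{theorem}

The hypothesis of \eqref{eq:bounded} is Assumption~1 of HMC, which they impose only for their iteration bounds. The proof is in Appendix~\ref{app:path}.

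\begin{remark}[What is simplified]
HMC first compare $\nabla S_t(x_t)$ with the estimate formed in step~2 of round $t$, and only then with $G_{t-1}$. This brings in the samples $d_t$ and $d_{t-w}$, which must be removed again. The detour takes three successive squarings and three conditional variance estimates. When combined, their displays give $4\delta^2$ and $12V$ in place of the stated $2\delta^2$ and $6V$. We compare with $G_{t-1}$ directly and square once.

Their variance estimates presuppose that the stored samples still have mean-square error at most $\sigma^2/w^2$ when a loop ends. Whenever this is true, Jensen's inequality gives $\E\|e_t\|^2\le\sigma^2/w^2$, so \eqref{eq:path} yields \eqref{eq:bounded} in expectation.
\end{remark}

\section{The stochastic method under a variance bound}\label{sec:var}

\subsection{Oracle and analysis}
We now allow unbounded noise.

\begin{defin}[Stochastic first-order oracle]\label{def:sfo}
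Each call uses its own random seed, independent of the other seeds and of the past. Its error, namely the answer minus the requested gradient, has mean zero and second moment at most $\sigma^2/w^2$.
\end{defin}

This is the oracle $\mathcal S_{\sigma/w}$ of HMC, run on their i.i.d.\ sequence of seeds. A long loop gives the noise many chances to pass the exit test by accident. Accordingly, the next bound charges the variance once for each test.

\begin{theorem}[Local regret in expectation]\label{thm:var}
With the oracle of Definition~\ref{def:sfo}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:var}
w^2\,\E\reg_w(T)\le 2T\delta^2+6\sigma^2\,\E\sum_{t=1}^T\sum_{k=1}^{\tau_t}\frac1{b_k}+6\,\E V_w .
\end{equation}
In particular, for $b_k=k^2$,
\[
\E\reg_w(T)\le\frac{2T}{w^2}\,(\delta^2+5\sigma^2)+\frac6{w^2}\,\E V_w .
\]
\end{theorem}

The choice $b_k=k^2$ needs no knowledge of the problem, but it has a cost: round $t$ makes up to $w\tau_t^3$ oracle calls, against $w\tau_t$ for the original method.

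\subsection{Implications for termination and rates}
Let $N$ be the total number of updates, that is, of executions of step~3(a). On a terminating run, $\sum_t\tau_t=T+N$.

\begin{theorem}[Number of updates]\label{thm:query}
Use the oracle of Definition~\ref{def:sfo}, and suppose that $\gamma:=(1-\eta L)\delta^2-\sigma^2>0$. Then Algorithm~\ref{alg} terminates almost surely, and
\[
\E N\le\frac{2w^2g(x_1)+4MTw+\eta\sigma^2T/w}{\eta\gamma}=O(Tw).
\]
\end{theorem}

This is the order obtained by \citet{HSZ} for exact gradients, and we use their potential argument. Theorem~4.3 of HMC claims a bound on $\sum_t\tau_t$ that is independent of $T$. No such bound can hold, since $\sum_t\tau_t\ge T$.

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem~\ref{thm:query}, let $\E V_w=O(T)$. The following hold, with constants that may depend on $M$ and the other parameters, but not on $T$ or $w$.
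\begin{enumerate}
\item The original method has expected local regret $O(T/w)$.
\item With $b_k=w$ for all $k\ge2$, the expected local regret is $O(T/w^2)$ and the expected number of oracle calls is $O(Tw^3)$.
\item If the oracle errors also have fourth moment at most $(\kappa/w)^4$ for a constant $\kappa$, the original method has expected local regret $O(T/w^2)$.
\end{enumerate}
\end{corollary}

The results of this section are proved in Appendix~\ref{app:var}.

\section{Conclusions and future work}

Noise enters the regret bound only through the error of the estimate that ends each inner loop. Once this error is isolated, the exact-gradient argument applies, and the corrected forms of \eqref{eq:star} follow from bounds on that one quantity. We have not determined whether the rate $O(T/w)$ in Corollary~\ref{cor:rates}(1) is sharp when $M$ is fixed.

\appendix

\section{Why the corrections are needed}

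All three examples have $n=1$ and satisfy the printed hypotheses of HMC. Each refutes \eqref{eq:star} even after the other two corrections are made. Note that an exact oracle is admissible for every $\sigma>0$.

\begin{example}[The supremum outside the sum]\label{ex:var}
Fix $w$, let $T=mw$, and let $g$ be the indicator of $[0,2m]$. Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=\max\{-1,\min\{1,x\}\}$. Take $L=1$ and an exact oracle. Choose $a_j\in\{2j-2,2j\}$ for $j=1,\dots,m$ by independent fair coins. Put $f_t=H(\cdot-a_j)$ when $t=(j-1)w+1$, and $f_t=0$ otherwise.

The sequence $a_j$ is nondecreasing. Hence, for each $x$, the numbers $H'(x-a_j)$ form a monotone sequence in $[-1,1]$, and
\[
\sup_x\sum_t v_t(x)^2\le1+2^2=5.
\]

Consider any policy that plays in $[0,2m]$. At $t=(j-1)w+1$ we have $S_t=f_t/w$, and $|x_t-a_j|\ge1$ with probability at least $1/2$. Since $\eta<1$, the gradient step from $x_t$ lands between $x_t$ and $a_j$, so the residual is $H'(x_t-a_j)/w$. Thus $\E\reg_w(T)\ge m/(2w^2)$.

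If \eqref{eq:star} held with the printed $V$ for every outcome of the coins, averaging would give $m/2\le2mw(\delta^2+7\sigma^2)+30$. This is false when $\delta^2+7\sigma^2\le1/(8w)$ and $m>120$.
\end{example}

\begin{example}[The original method with Gaussian noise]\label{ex:gauss}
Fix any $\eta,\delta,\sigma>0$ and any $w\le T$ with $Tw>36$. Let $x_1=0$ and $f_t(x)=Kx$ for $t\ge1$, and let $g$ be the indicator of $[-R,R]$. The standing assumptions hold with $M=KR$ and any $L\in(0,1/\eta)$. Every version of the variation equals $wK^2$. The oracle adds independent $\mathcal N(0,\sigma^2/w^2)$ errors, and $b_k\equiv1$.

First run the method with $g=0$, so that $\cP(y;G)=G$. Each execution of step~3(b) in round $t$ produces a new nondegenerate Gaussian $G$ whose law depends only on $t$. It passes the exit test with a fixed positive probability, so the run is almost surely finite. Its regret is
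\[
K^2\sum_{t=1}^T\min\{t/w,1\}^2\ge TK^2/3 .
\]

Given $K$, choose $R$ so large that, with probability at least $1/2$, all the points $y$, $y-\eta G$ and $x_t-\eta\nabla S_t(x_t)$ of this run lie in $[-R,R]$. On that event, the constrained run with the same seeds has the same iterates and the same regret. Therefore $\E\reg_w(T)\ge TK^2/6$.

The right side of \eqref{eq:star} is $2T(\delta^2+7\sigma^2)/w^2+6K^2/w$, which is smaller for large $K$. Taking $Tw$ larger rules out any other absolute constants in \eqref{eq:star} as well.
\end{example}

\begin{example}[An arbitrary starting point]\label{ex:init}
Let $f_t=0$, $g(x)=\mu|x|$ and $x_1=\eta\mu$, with an exact oracle. The first round contributes $\mu^2$ to the regret, while the right side of \eqref{eq:star} does not depend on $\mu$.
\end{example}

\section{Proofs of Section~\ref{sec:path}}\label{app:path}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
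The exit test of round $t-1$, or \eqref{eq:init} when $t=1$, gives $\|\cP(x_t;G_{t-1})\|\le\delta/w$. By the definitions of $S_t$ and $e_{t-1}$,
\[
\nabla S_t(x_t)-G_{t-1}=\tfrac1w\bigl(\nabla f_t(x_t)-\nabla f_{t-w}(x_t)\bigr)-e_{t-1}.
\]
Apply \eqref{eq:lip}, and then Cauchy--Schwarz with the weights $\frac12+\frac13+\frac16=1$:
\begin{align*}
w^2\|\cP(x_t;\nabla S_t(x_t))\|^2&\le\bigl(\delta+w\|e_{t-1}\|+v_t(x_t)\bigr)^2\\
&\le2\delta^2+3w^2\|e_{t-1}\|^2+6v_t(x_t)^2 .
\end{align*}
Summing over $t$ proves \eqref{eq:path}.

Every move of $y$ is followed by a replacement of all stored samples, so $e_t$ is a convex combination of zeros and of oracle errors at $x_{t+1}$. If these errors have norm at most $\sigma/w$, then so does $e_t$, and \eqref{eq:bounded} follows.
\end{proof}

\section{Proofs of Section~\ref{sec:var}}\label{app:var}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We bound the error of the batch that ends a loop by a sum over all batches that could have ended it. Let $\xi_u$ be the error of the sample drawn in step~2 of round $u$. For $t-w<u\le t$ and $k\ge2$, consider the execution of step~3(b) in round $u$ with counter $k$. Let $Z^t_{u,k}$ be the sum of the errors of its samples $d_i$ with $t-w<i\le u$. These variables are zero if the draw does not take place, and $\tau_u=0$ for $u\le0$.

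The event $\{\tau_u\ge k\}$ is decided before the corresponding draw. Given the past, $Z^t_{u,k}$ is a sum of at most $w$ independent centered vectors, each with second moment at most $\sigma^2/(w^2b_k)$. Therefore
\begin{equation}\label{eq:moments}
\E\|Z^t_{u,k}\|^2\le\frac{\sigma^2}{w}\,\frac{\Prob(\tau_u\ge k)}{b_k},
\qquad
w\,\E\|\xi_u\|^2\le\frac{\sigma^2}{w}\,\frac{\Prob(\tau_u\ge1)}{b_1}.
\end{equation}

Consider the end of round $t$. If step~3(b) was last executed in a round $u>t-w$, then $we_t=Z^t_{u,\tau_u}+\xi_{u+1}+\dots+\xi_t$. Otherwise $we_t=\xi_{t-w+1}+\dots+\xi_t$. In both cases,
\begin{equation}\label{eq:split}
w^2\|e_t\|^2\le2\sup_{u,k}\|Z^t_{u,k}\|^2+2w\sum_{u=t-w+1}^t\|\xi_u\|^2 .
\end{equation}
Replace the supremum by a sum, apply \eqref{eq:moments}, and add over $t$. Each $u$ lies in at most $w$ windows, so
\[
w^2\sum_{t=1}^{T-1}\E\|e_t\|^2\le2\sigma^2\sum_{u=1}^T\sum_{k\ge1}\frac{\Prob(\tau_u\ge k)}{b_k}
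=2\sigma^2\,\E\sum_{u=1}^T\sum_{k=1}^{\tau_u}\frac1{b_k}.
\]
With \eqref{eq:path}, this proves \eqref{eq:var}. For $b_k=k^2$, use $6\sum_{k\ge1}k^{-2}=\pi^2<10$.
\end{proof}

This completes the proof of both corrected forms of \eqref{eq:star}. It remains to prove the complements.

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Consider an update $y^+=y-\eta P$ in round $t$, where $P=\cP(y;G)$ and $\|P\|>\delta/w$. Put $\epsilon=G-\nabla S_t(y)$. The optimality condition for the prox operator is $P-G\in\partial g(y^+)$. Together with the $L$-smoothness of $S_t$, it gives
\begin{align*}
(S_t+g)(y)-(S_t+g)(y^+)&\ge\eta\Bigl(1-\frac{\eta L}2\Bigr)\|P\|^2-\eta\langle\epsilon,P\rangle\\
&\ge\frac\eta2\Bigl((1-\eta L)\frac{\delta^2}{w^2}-\|\epsilon\|^2\Bigr).
\end{align*}

The potential $(S_t+g)(y)$ starts at $g(x_1)$ and is never below $-M$. Passing from $S_{t-1}$ to $S_t$ raises it by at most $M/w$ for $t\le w$, and by at most $2M/w$ afterwards. These rises total at most $2MT/w-M$. Hence the net decrease over the first $N_m=\min\{N,m\}$ updates is at most $g(x_1)+2MT/w$.

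By convexity, $\|\epsilon\|^2$ is at most $1/w$ times the sum of the squared errors of the stored samples. No sample serves in two updates. The first $N_m$ updates use only the exact initial zeros, at most $T$ samples from step~2, and samples from the first $N_m$ executions of step~3(b). Whether a sample is drawn is decided before its value is seen. The expected sum of $\|\epsilon\|^2$ over these updates is therefore at most $(T+w\,\E N_m)\sigma^2/w^3$. Combining the three estimates gives
\[
\frac{\eta}{2w^2}\Bigl(\gamma\,\E N_m-\frac{\sigma^2T}{w}\Bigr)\le g(x_1)+\frac{2MT}{w}.
\]
Letting $m\to\infty$ proves the bound, which is $O(Tw)$ because $w\le T$. In particular, $N$ is almost surely finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The double sum in \eqref{eq:var} equals $T+N$ in case~(1). In case~(2) it equals $T+N/w$, and the number of calls is $T+w^2N$. Both claims follow from Theorem~\ref{thm:query}.

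For (3), expand $\|Z^t_{u,k}\|^4$ as a sum over quadruples of its summands. Terms in which some index occurs exactly once have conditional mean zero. At most $3w^2$ terms remain, and by H\"older's inequality each has conditional mean at most $(\kappa/w)^4$. Thus $\E\|Z^t_{u,k}\|^4\le3\kappa^4w^{-2}\,\Prob(\tau_u\ge k)$. With $A_t=\sup_{u,k}\|Z^t_{u,k}\|$, the window count used above gives
\[
\sum_{t=1}^T\E A_t^4\le\frac{3\kappa^4}{w}\,\E N=O(T).
\]
By Cauchy--Schwarz, $\sum_t\E A_t^2=O(T)$. Then \eqref{eq:moments} and \eqref{eq:split} give $w^2\sum_t\E\|e_t\|^2=O(T)$, and \eqref{eq:path} finishes the proof.
\end{proof}

\end{document}
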